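# Exact Bandwidth Conditions for Weighted Kernel Deconvolution with Symmetric Smooth and Supersmooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density deconvolution by a weighted kernel estimator is studied, with non-negative weights fitted by least squares as proposed by Hazelton and Turlach. Their main theorem asserts consistency whenever the bandwidth satisfies $h\to0$ and $nh\to\infty$. We show that this condition is insufficient, and find the one that should replace it. Let $\psi_\eta$ be the characteristic function of the errors, and let the kernel be symmetric and unimodal with positive characteristic function. Under the original assumptions on the densities, the estimator is $L_1$ consistent if $h\to0$ and $nh\min_{|t|\le M/h}|\psi_\eta(t)|^2\to\infty$ for every $M$. For symmetric errors that are ordinary smooth of order above one, or supersmooth of order at most two, the second condition is also necessary. Necessity holds for each individual target density, subject to an exponential lower bound on the target when the supersmooth order exceeds one. With normal errors and a bandwidth of order $n^{-1/5}$, the $L_1$ error tends to its largest possible value. A suitable ridge penalty restores $L_1$ consistency under the original bandwidth condition, provided that $\psi_\eta$ vanishes on no interval.

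**Key words:** Bandwidth, Consistency, Measurement error, Quadratic programming, Weights.

## 1 Introduction

This article concerns the amount of smoothing that is needed when measurement error is removed from a kernel density estimate by reweighting the data. We observe

$$Y_i=X_i+Z_i\qquad(i=1,\dots,n),$$

where the $X_i$ have unknown density $f$, the $Z_i$ have known density $\eta$, and all these variables are independent. The observations therefore have density $g=f*\eta$. For a function or finite signed measure $\rho$ we write $\psi_\rho(t)=\int e^{itx}\,d\rho(x)$.

The classical estimator of $f$ divides by $\psi_\eta$ in the Fourier domain (Stefanski and Carroll, 1990). Its consistency and rates of convergence are well understood; see Carroll and Hall (1988), Devroye (1989) and Fan (1991). Hazelton and Turlach (2009) proposed an alternative that is always a probability density. With $K_h(x)=K(x/h)/h$, they put

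$$\hat f_{\boldsymbol w}(x)=\frac1n\sum_{i=1}^n w_iK_h(x-Y_i),\qquad w_i\ge0,\quad \sum_{i=1}^nw_i=n, \tag{1}$$

and chose the weights $\hat{\boldsymbol w}$ to minimize

$$Q(\boldsymbol w)=\int\{\hat f_{\boldsymbol w}*\eta(y)-\breve g(y)\}^2\,dy,\qquad \breve g(y)=\frac1n\sum_{i=1}^nK_h(y-Y_i). \tag{2}$$

We abbreviate $\hat f_{\hat{\boldsymbol w}}$ to $\hat f$. Their Theorem 1 states that, under mild regularity conditions, $\hat f(x)\to f(x)$ in probability at every $x$ as soon as $h\to0$ and $nh\to\infty$.

The last step of their proof passes from convergence of characteristic functions to convergence of densities, although only weak convergence follows. We shall see that the statement itself fails. This accords with the authors' report that the unpenalized solution was too variable, which led them to add a ridge penalty in their numerical work.

Later theory for related criteria has relied on explicit regularization. Kent and Ruppert (2024) obtained consistency and rates for a continuous version of the smoothness-penalized method of Yang et al. (2020). Vashistha et al. (2026) obtained rates for a kernel discrepancy minimized over sieves. These results do not apply to (1)–(2), and we know of no earlier necessary condition for the consistency of $\hat f$.

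The closest work in terms of technique counts the atoms of the nonparametric maximum likelihood estimator of a normal mixture. Polyanskiy and Wu (2020) used a Jensen-type bound on the zeros of a function arising from the optimality conditions, and found $O(\log n)$ atoms for sub-Gaussian mixing laws. Han et al. (2026) obtained $O_P(\log n/\log\log n)$ for the univariate estimator constrained to a compact interval. They split that function into an estimation error and an empirical fluctuation, and bounded the fluctuation from below. Both ideas are used here. However, counts of this size can only rule out bandwidths of order roughly $1/\log n$. The exact condition for normal errors requires a local count of order $(\log n)^{1/2}$, and ordinary smooth errors require a different argument.

Section 2 gives the necessary and sufficient bandwidth condition, for the symmetric error laws and the targets specified there, and examines the role of the tails of $f$. Section 3 treats the ridge penalty, and section 4 lists what remains open. The proofs are in the appendices.

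## 2 The Unpenalized Estimator in Theory

### 2.1 A Criterion for Consistency

Our necessary conditions apply to symmetric error densities that satisfy, for some $c_1,c_2>0$ and all real $t$,

$$c_1\le \psi_\eta(t)\,(1+|t|)^{a}\exp(\lambda|t|^b)\le c_2. \tag{3}$$

In the terminology of Fan (1991), we allow *ordinary smooth* errors, with $\lambda=0$ and $a>1$, and *supersmooth* errors, with $\lambda>0$, $0<b\le2$ and any real $a$.

**Theorem 1:**
Assume that

(i) The kernel $K$ is a bounded, continuous, symmetric and unimodal density with $\psi_K>0$.

(ii) The bandwidth $h=h_n$ is non-random and tends to zero.

(iii) Both $f$ and $\eta$ are bounded and continuous, and $\int f^2/g<\infty$.

(iv) The error density is symmetric, and is ordinary smooth or supersmooth in the sense of (3).

(v) If the errors are supersmooth with $b>1$, then $f(x)\ge c_3e^{-c_4|x|}$ for some $c_3,c_4>0$ and all $x$.

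Then $\int|\hat f-f|\xrightarrow{P}0$ if and only if

$$nh\min_{|t|\le M/h}|\psi_\eta(t)|^2\to\infty\qquad\text{for every }M>0. \tag{4}$$

The "if" part needs only (i)–(iii). Condition (4) is also necessary for $\hat f(x)\xrightarrow{P}f(x)$ to hold at almost every $x$. For supersmooth errors it is sufficient for this to hold at every $x$.

Appendix B contains the proof. Assumption (iii) is that of Hazelton and Turlach, and (i) admits their normal kernel. Under (i) the criterion $Q$ is almost surely strictly convex, so $\hat{\boldsymbol w}$ is unique.

Define

$$T=n^{1/(2a+1)}\quad(\lambda=0),\qquad T=\{\log n/(2\lambda)\}^{1/b}\quad(\lambda>0).$$

Under (ii) and (iv), condition (4) is equivalent to $hT\to\infty$. For ordinary smooth errors the left side of (4) is of exact order $(hT)^{2a+1}$. For supersmooth errors it equals $n^{1-o(1)}$ if $hT\to\infty$. Along a subsequence with $hT\le C$, it is at most $n^{1-2^b+o(1)}$ for $M=2C$. Table 1 shows some examples.

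| Error distribution | Targets | Exact condition |
|---|---|---|
| Laplace | all satisfying (iii) | $nh^5\to\infty$ |
| Cauchy, logistic, Student's $t$ | all satisfying (iii) | $h\log n\to\infty$ |
| Normal | all satisfying (iii) and (v) | $h^2\log n\to\infty$ |

Table 1: Necessary and sufficient conditions for $L_1$ consistency when $h\to0$.

### 2.2 Bandwidth Selection and the Tails of the Target

Bandwidths designed for estimating $g$ are typically of order $n^{-1/5}$, and so violate every condition in Table 1. The next result shows that for supersmooth errors the failure is total, whatever the tails of $f$. It also shows that assumption (v) cannot simply be deleted.

**Theorem 2:**
Assume (i)–(iii).

(a) Let (iv) hold with supersmooth errors, and put $N=\max(T,\log n)$. If $\int|\hat f-f|\xrightarrow{P}0$, then $hN\to\infty$. If $hN\to0$, then $\int|\hat f-f|\xrightarrow{P}2$.

(b) If $f$ has compact support and $h\ge(\log n)^{-p}$ for some $0<p<1$, then $\int|\hat f-f|\xrightarrow{P}0$.

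This is proved in appendix C. To illustrate, take normal errors and $h=(\log n)^{-p}$ with $p>0$. For a logistic target the estimator is $L_1$ consistent exactly when $p<1/2$. For a compactly supported target satisfying (iii), it is $L_1$ consistent exactly when $p<1$. Bounded support is known to improve the resolution attainable in deconvolution (Meister, 2007; Wu and Yang, 2020), and the proof of (b) adapts the familiar comparison of moments to weights that are not confined to the support of $f$.

## 3 Regularization

Hazelton and Turlach motivated their method by the oracle weights $w_{0i}=f(Y_i)/g(Y_i)$. In practice they used the minimizer $\hat{\boldsymbol w}^\gamma$ of

$$Q(\boldsymbol w)+\frac\gamma n\sum_{i=1}^nw_i^2$$

under the constraints in (1), for which they gave no theory. For this version their bandwidth condition is enough for $L_1$ consistency.

**Theorem 3:**
Assume (i)–(iii), and that $\psi_\eta$ does not vanish identically on any interval. Let $nh\to\infty$, and let $\gamma=\gamma_n$ be non-random with $\gamma\to0$ and $n^{1/2}\gamma\to\infty$. Then

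$$\frac1n\sum_{i=1}^n(\hat w^\gamma_i-w_{0i})^2\xrightarrow{P}0\qquad\text{and}\qquad\int|\hat f_{\hat{\boldsymbol w}^\gamma}-f|\xrightarrow{P}0.$$

The proof, in appendix D, is a Tikhonov regularization argument. Similar convergence of penalized weights is known in covariate balancing (Hirshberg and Wager, 2021).

## 4 Conclusions

Without a penalty, the bandwidth of the weighted kernel estimator must be matched to the error distribution. In the setting of Theorem 1, it must be of strictly larger order than $1/T$, and nothing more is needed. A ridge penalty removes this restriction.

Some questions remain. For normal errors and a normal target, we have shown only that $h\log n\to\infty$ is necessary and that $h^2\log n\to\infty$ is sufficient. For ordinary smooth errors, and for the penalized estimator, our positive results concern $L_1$ rather than pointwise convergence. We have not treated multivariate data or data driven choices of $h$ and $\gamma$.

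## A Preliminaries

The letters $c$ and $C$ denote positive constants, not depending on $n$, that may change from line to line. "With high probability" means with probability tending to one. Densities are identified with measures.

Let $G_n$ be the empirical measure of the data. Put $\hat\mu=n^{-1}\sum\hat w_i\delta_{Y_i}$, so that $\hat f=K_h*\hat\mu$, and call the $Y_i$ with $\hat w_i>0$ *atoms*. By (iii), $g$ is bounded and continuous, and $f=0$ almost everywhere on $\{g=0\}$. Hence the mean oracle weight $\bar w_0$ tends to one in probability. Let $\mu_0$ be the probability measure on the data with masses proportional to the $w_{0i}$, or $G_n$ if these all vanish. Write

$$\xi=G_n-g,\qquad\Delta=\hat\mu-f,\qquad\Delta_0=\mu_0-f.$$

The quantity $\bar w_0\psi_{\Delta_0}(t)=n^{-1}\sum w_{0i}\{e^{itY_i}-\psi_f(t)\}$ is an average of centred variables, and $\mathrm Ew_{01}^2=\int f^2/g$. Thus, uniformly in $t$,

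$$\mathrm E|\psi_\xi(t)|^2\le1/n,\qquad \mathrm E|\bar w_0\psi_{\Delta_0}(t)|^2\le C/n. \tag{5}$$

With $\kappa(t)=\psi_K(ht)^2\le1$, define

$$\langle\rho,\rho'\rangle=\int(K_h*\rho)(K_h*\rho')=\frac1{2\pi}\int\kappa\,\psi_\rho\,\overline{\psi_{\rho'}}\,dt,$$

and let $\|\cdot\|$, without a subscript, be the corresponding norm. Then $\hat\mu$ minimizes $\|\eta*(\mu-f)-\xi\|^2$ over probability measures $\mu$ on the data.

Any density $p$ satisfies $\|p-f\|_1=2\int(f-p)_+$. So random densities that converge to $f$ in probability, either in $L_2$ or at almost every point, also do so in $L_1$. In particular, necessity in Theorem 1 need only be proved for $L_1$ convergence.

**Lemma 1:**
Let $x_n$ be non-random points in a compact subset of $\{g>0\}$. Let $v_n$ be non-random real functions with

$$|v_n|\le v_n(x_n)=\sigma_n,\qquad |v_n'|\le CT\sigma_n,\qquad|\mathrm Ev_n(Y_1)|\le C\sigma_n/T,$$

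where $\sigma_n>0$. Then $\int v_n\,d\xi$ has standard deviation at least $c\sigma_n(nT)^{-1/2}$ for large $n$, and its standardized version is asymptotically normal.

*Proof.* We have $v_n\ge\sigma_n/2$ on an interval of length $c/T$ about $x_n$. Hence $\operatorname{var}v_n(Y_1)\ge c\sigma_n^2/T-C\sigma_n^2/T^2$. Lindeberg's condition holds because $|v_n|\le\sigma_n$ and $n/T\to\infty$. ∎

**Lemma 2:**
Let $I$ be a compact interval on which $f>0$. Let $s_n\le|I|$ and $m_n\ge1$ satisfy $m_nh=O(s_n)$. Suppose that the probability that $J$ contains more than $m_n$ atoms tends to zero, uniformly over intervals $J\subset I$ of length $s_n$. Then $\|\hat f-f\|_1$ does not tend to zero in probability.

*Proof.* Fix $\delta>0$ with $2\delta h(m_n+2)\le s_n/2$. Let $B$ be the set of points of $I$ at distance more than $\delta h$ from every atom. An interval $J$ with at most $m_n$ atoms has $|B\cap J|\ge s_n/2$, so $\liminf\mathrm E|B|\ge|I|/4$.

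Let $\chi$ be the uniform density on $[-\delta,\delta]$. Since $\psi_K$ has no zeros, Wiener's theorem (Rudin, 1991, Chapter 9) says that $K*L_1$ is dense in $L_1$. Given $\epsilon>0$, choose $S\in L_1$ with $\|\chi-S*K\|_1<\epsilon$. Then

$$\|\chi_h*\Delta\|_1\le2\epsilon+\|S\|_1\|\hat f-K_h*f\|_1.$$

Consistency would therefore give $\|\chi_h*\hat\mu-f\|_1\xrightarrow{P}0$. As $\chi_h*\hat\mu$ vanishes on $B$, this would force $\mathrm E|B|\to0$. ∎

## B Proof of Theorem 1

### B.1 Sufficiency

Comparing $\hat\mu$ with $\mu_0$ and using (5),

$$\|\eta*\Delta\|\le2\|\xi\|+\|\Delta_0\|=O_P\{(nh)^{-1/2}\}. \tag{6}$$

Let $K^M$ be the convolution of $K$ with the Fejér density whose characteristic function is $(1-|t|/M)_+$. By (4) and (6),

$$\|K^M_h*\Delta\|_2\le\|\eta*\Delta\|\Big/\min_{|t|\le M/h}|\psi_\eta(t)|\xrightarrow{P}0.$$

So the density $K_h^M*\hat\mu$ converges to $f$ in $L_2$, and hence in $L_1$. Moreover $\|\hat f-K_h^M*\hat\mu\|_1\le\|K-K^M\|_1$, which is arbitrarily small for large $M$. This proves $L_1$ consistency.

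For supersmooth errors with $hT\to\infty$, Fourier inversion and the Cauchy–Schwarz inequality give $\|K_h^M*\Delta\|_\infty=O_P(n^{-1/2+o(1)})$. Since $K^1$ is continuous and positive, it follows that $\sup_x\hat\mu[x-h,x+h]\le Ch$ with high probability. On this event,

$$\|\hat f-K^M_h*\hat\mu\|_\infty\le C\|K-K^M\|_*,\qquad\text{where }\|S\|_*=\int\sup_{|y|\le1}|S(x+y)|\,dx.$$

Unimodality gives $\|K\|_*<\infty$. By dominated convergence, $\|K-K(\cdot-y)\|_*$ tends to zero as $y\to0$, and it is bounded in $y$. Hence $\|K-K^M\|_*\to0$ as $M\to\infty$. Since $K_h^M*f(x)\to f(x)$, pointwise consistency follows.

In the rest of this appendix we suppose that (4) fails, and pass to a subsequence with $hT=O(1)$. For each $M$, the function $\kappa$ is then bounded away from zero on $[-MT,MT]$. We fix a compact interval $I$ on which $f$ and $g$ are positive.

### B.2 Necessity for Ordinary Smooth Errors

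Put $\epsilon=T^{-a}=(T/n)^{1/2}$ and

$$\Gamma(\rho)=2\langle\xi,\eta*\rho\rangle-\|\eta*\rho\|^2,$$

so that $\hat\mu$ maximizes $\Gamma(\mu-f)$. We show that consistency would imply $\Gamma(\Delta)\le o_P(\epsilon^2)$, and then construct weights that do better.

*Step 1: the upper bound.* Let $A^2=\int_{-T}^T|\psi_\Delta|^2$, so that $A\le C\epsilon^{-1}\|\eta*\Delta\|$. For real $s$,

$$\int(1-|t-s|/T)_+|\psi_{\hat\mu}(t)|^2\,dt=\iint e^{is(x-y)}W(x-y)\,d\hat\mu(x)\,d\hat\mu(y),$$

where $W\ge0$ is a multiple of a Fejér density. This is largest at $s=0$. As $\psi_f\in L_2$, the $L_2$ norm of $\psi_\Delta$ over any interval of length $T$ is at most $C(1+A)$.

Take $0<\theta\le1$ and an integer $M\ge1$, and consider the Fourier integral for $\langle\xi,\eta*\Delta\rangle$. Apply the Cauchy–Schwarz inequality on $|t|\le\theta T$ and on each block $jT<|t|\le(j+1)T$ with $j\ge M$. By (5), these ranges contribute at most

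$$U_\theta\|\eta*\Delta\|+(1+A)U'_M,\qquad\text{where }\ \mathrm EU_\theta\le\theta^{1/2}\epsilon,\quad \mathrm EU'_M\le CM^{1-a}\epsilon^2. \tag{7}$$

Since $\psi_\eta$ is integrable, (5) also gives $\Gamma(\Delta)\ge\Gamma(\Delta_0)=O_P(1/n)$. Taking $\theta=M=1$ in (7), we obtain

$$\|\eta*\Delta\|^2\le O_P(\epsilon)\|\eta*\Delta\|+O_P(\epsilon^2).$$

Hence $\|\eta*\Delta\|=O_P(\epsilon)$ and $A=O_P(1)$.

Now suppose that $\|\hat f-f\|_1\xrightarrow{P}0$. Let $u$ have transform $\psi_K(ht)\psi_\eta(t)$ on $\theta T<|t|\le MT$, and zero elsewhere. Let $S$ be an even Schwartz function whose transform has compact support and equals one on $[-M,M]$. The remaining frequencies contribute $\int(u*\xi)\,r$, where $r=S_{1/T}*K_h*\Delta$.

We have $\|r\|_1=o_P(1)$ and $\|r\|_2\le C(1+A)$, so $\|r\|_{4/3}=o_P(1)$. Also $\|u\|_2^2\le CT\epsilon^2$ and $\|u\|_\infty\le CT\epsilon$. The formula for the fourth moment of an average then gives

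$$\mathrm E\|u*\xi\|_4^4\le3n^{-2}\|u^2*g\|_2^2+16n^{-3}\|u\|_4^4\le C\epsilon^8.$$

By Hölder's inequality these frequencies contribute $o_P(\epsilon^2)$. Letting $\theta\to0$ and $M\to\infty$ in (7), we conclude that

$$\Gamma(\Delta)\le2\langle\xi,\eta*\Delta\rangle=o_P(\epsilon^2). \tag{8}$$

*Step 2: better weights.* Choose a smooth even function $\Phi\ne0$, supported in $(-1/2,1/2)$, with $\psi_\Phi\ge0$. Take an integer $k\ge a/2$ and put $\varphi=(-1)^k\Phi^{(2k)}$, scaling $\Phi$ so that $|\varphi|\le1$. Let $\varphi_j(x)=\varphi(Tx-j)$ for those integers $j$ with $[(j-1)/T,(j+1)/T]\subset I$. Their number is of exact order $T$. Put

$$\zeta_j=\langle\xi,\eta*\varphi_j\rangle=\int v(y-j/T)\,d\xi(y),\qquad\psi_v(t)=T^{-1}\kappa(t)\psi_\eta(t)\psi_\varphi(t/T).$$

We have $0\le\psi_v(t)\le C\epsilon T^{-1}(1+|t|/T)^{-3}$ and $\int\psi_v\ge c\epsilon$. Consequently $|v|\le v(0)$, $v(0)\ge c\epsilon$, $|v'|\le CT\epsilon$ and $\|v\|_2^2\le C/n$. Also $|\mathrm Ev(Y_1-j/T)|\le C\epsilon/T$, because $\psi_g$ is integrable.

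Lemma 1, applied along arbitrary sequences $j=j_n$, gives $\mathrm E|\zeta_j|\ge c/n$ uniformly in $j$. Since $g$ is bounded, $\mathrm E\zeta_j^2\le C/n^2$. By the Paley–Zygmund inequality there are $c_0,p_0>0$ such that, for large $n$,

$$\Pr\Big(\sum_j|\zeta_j|\ge c_0\epsilon^2\Big)\ge p_0. \tag{9}$$

Let $V=\sum_j\operatorname{sgn}(\zeta_j)\varphi_j$, and define $\tilde V$ in the same way with $\Phi$ in place of $\varphi$. Both have bounded $L_2$ norm, and $\psi_V(t)=(t/T)^{2k}\psi_{\tilde V}(t)$. Treating $|t|\le T$ and $|t|>T$ separately gives $\|\eta*V\|\le C\epsilon$.

For $0<\delta<\min_If$, the function $f+\delta V$ is a density. Write

$$\frac1n\sum_i\frac{(f+\delta V)(Y_i)}{g(Y_i)}\,\delta_{Y_i}=f+\delta V+\rho.$$

At every $t$, the contribution of $f$ to $\psi_\rho(t)$ has root mean square at most $Cn^{-1/2}$. That of each $\varphi_j$, whose modulus does not depend on the sign attached to it, has root mean square at most $C\delta(nT)^{-1/2}$. Minkowski's inequality gives $\mathrm E|\psi_\rho(t)|^2\le C\delta^2\epsilon^2$ for large $n$, with $C$ independent of $\delta$.

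Dividing by the total mass $1+\psi_\rho(0)=1+o_P(1)$ yields an admissible measure $f+\delta V+\rho'$. With high probability $|\psi_{\rho'}(t)|\le2|\psi_\rho(t)|+2|\psi_\rho(0)|$ for all $t$. Hence

$$\langle\xi,\eta*\rho'\rangle=O_P(n^{-1/2}\epsilon)=o_P(\epsilon^2).$$

Also $\|\eta*\rho'\|\le C\delta\epsilon$ with probability at least $1-p_0/4$, again with $C$ independent of $\delta$. By (9), with probability at least $p_0/2$ for large $n$,

$$\Gamma(\Delta)\ge\Gamma(\delta V+\rho')\ge(c_0\delta-C\delta^2)\epsilon^2.$$

For small fixed $\delta$ this contradicts (8).

### B.3 Necessity for Supersmooth Errors with $b\le1$

Everything here up to and including (12) is valid for all $0<b\le2$ and does not use (v). Define

$$D(x)=\langle\eta*\Delta-\xi,\eta*\delta_x\rangle=\frac1{2\pi}\int e^{-itx}\kappa\psi_\eta(\psi_\eta\psi_\Delta-\psi_\xi)\,dt, \tag{10}$$

and put $H=D-\nu$, where $\nu=\int D\,d\hat\mu$. The derivative of the criterion at $\hat\mu$ in the direction $\delta_{Y_i}-\hat\mu$ is $2H(Y_i)$, and $\int H\,d\hat\mu=0$. Therefore

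$$H\ge0\text{ at every data point},\qquad H=0\text{ at every atom}. \tag{11}$$

Let $\beta_j=\int|t|^j\psi_\eta(t)\,dt$ and $m=2\lceil5\log n\rceil$, so that $m^{1/b}$ is of exact order $T$. For large $j$, (3) shows that $\beta_j$ lies between constant multiples of $\int_0^\infty t^{j-a}e^{-\lambda t^b}dt$. Evaluating these gamma integrals gives

$$\beta_{m+1}\le CT\beta_m,\qquad\beta_{2m}\le(CT)^m\beta_m,\qquad\int t^m\psi_\eta^2\le m^C2^{-m/b}\beta_m\le n^{-2}\beta_m.$$

Let $x_n$ be non-random points in a compact subset of $\{g>0\}$. Differentiating (10),

$$|H^{(m)}(x_n)|\ge\Big|\int v(y-x_n)\,d\xi(y)\Big|-n^{-2}\beta_m,\qquad\psi_v(t)=t^m\kappa(t)\psi_\eta(t)\ge0.$$

By Markov's inequality, at least half of $\beta_m$ comes from $|t|\le CT$, so $v(0)\ge c\beta_m$. Moreover $|v|\le v(0)$, $|v'|\le CT\beta_m$ and $|\mathrm Ev(Y_1-x_n)|\le n^{-2}\beta_m$. Lemma 1 shows that $|H^{(m)}(x_n)|\ge\beta_m/n$ with high probability.

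Suppose that $[x_n,x_n+s]$ contains $2m$ atoms. By (11) and Rolle's theorem, $H^{(m)}$ has $m$ zeros there. The remainder formula for polynomial interpolation gives

$$|H^{(m)}(x_n)|\le\|H^{(2m)}\|_\infty\,s^m/m!\le\beta_m(CTs/m)^m.$$

If $s=c_*m/T$ with $c_*$ small enough, this is less than $\beta_m/n$. For this $s$, therefore,

$$\Pr\{[x,x+s]\text{ contains at least }2m\text{ atoms}\}\to0, \tag{12}$$

uniformly for $x$ in compact subsets of $\{g>0\}$.

Put $s'=\min(s,|I|)$. Then $m/s'$ is of exact order $N=\max(T,\log n)$, so Lemma 2 rules out consistency when $hN=O(1)$. If $b\le1$ then $N=O(T)$, which settles this case.

### B.4 Necessity for Supersmooth Errors with $1<b\le2$

By Lemma 2 it suffices to show that, with high probability, $[-1,1]$ contains at most $CT$ atoms. Put $\ell=\lambda T^{b-1}$ and $L=b\ell$. Then

$$e^{T\ell}=n^{1/2},\qquad\log T=o(\ell),\qquad\ell=O(T),$$

and convexity gives

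$$\lambda|t|^b\ge T\ell+L(|t|-T). \tag{13}$$

The function $H$ is now entire. For $z=x+iy$ define

$$F(z)=e^{-z^2/\ell},\qquad R(z)=nH(z)F(z).$$

Every atom is a zero of $R$. All inequalities between random quantities below hold with high probability.

*Step 1: preliminary bounds.* We claim that

$$\int e^{(T-|t|)\ell}|\psi_\Delta(t)|\,dt\le e^{C\ell}, \tag{14a}$$

$$\int|R(x)|\,dx\le e^{C\ell}, \tag{14b}$$

$$|R(z)|\le e^{LT+C\ell}\qquad(|y|\le L), \tag{14c}$$

$$R(x)\ge-n^{-1/4}\qquad(|x|\le\ell). \tag{14d}$$

Let $\epsilon=(T/n)^{1/2}$ and $\rho=\hat\mu-\mu_0$. By (11),

$$0\le\int H\,d\mu_0=\langle\xi-\eta*\Delta_0,\eta*\rho\rangle-\|\eta*\rho\|^2.$$

By (5), the frequencies $|t|\le3T$ contribute $O_P(\epsilon)\|\eta*\rho\|$ to the inner product. The others contribute at most $C\int_{|t|>3T}\psi_\eta=O(1/n)$. Since $\|\eta*\Delta_0\|=O_P(n^{-1/2})$, it follows that

$$\|\eta*\Delta\|=O_P(\epsilon),\qquad\int|H|\,d\mu_0=O_P(\epsilon^2). \tag{15}$$

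For $|t|\le T$ we have $e^{-\ell|t|}\le e^{-\lambda|t|^b}\le T^C\psi_\eta(t)$. Using (15) on this range, and $|\psi_\Delta|\le2$ outside it, proves (14a).

By (5), (10) and (15), the $L_2$ norms of $D$, $D'$ and $D''$ are $O_P(\epsilon)$. The function $|H|-|\nu|$ and its weak derivative are bounded in modulus by $|D|$ and $|D'|$. As $\Delta_0$ has total mass zero,

$$\Big|\int|H|\,d\Delta_0\Big|\le O_P(\epsilon)\Big\{\int\frac{|\psi_{\Delta_0}(t)|^2}{1+t^2}\,dt\Big\}^{1/2}=O_P(\epsilon^2).$$

Thus $n\int|H|f=O_P(T)$. Assumption (v) gives $F\le e^{C\ell}f$ on the real line, and (14b) follows.

The $L_1$ and $L_2$ norms of $e^{L|t|}\psi_\eta(t)$ are at most $T^Cn^{-1/2}e^{LT}$. This follows from (13) together with the inequality $\lambda|t|^b\ge2L|t|$, valid for $|t|\ge CT$. Hence (5), (10) and (15) give $|D(z)|\le T^Cn^{-1}e^{LT}$ for $|y|\le L$. The same bound holds for $|\nu|$, and $|F|\le e^{4\ell}$ on this strip. This proves (14c).

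Finally, (v) gives $g\ge e^{-C\ell}=n^{-o(1)}$ on $[-\ell,\ell]$. By a union bound, every point of this interval is within $n^{-9/10}$ of a data point. Since $\|H'\|_\infty=O_P(\epsilon)$, (11) yields (14d).

*Step 2: a large Fourier coefficient.* Let $t_0=T+20$, and let $q$ be the normal density with mean $t_0$ and variance $4/\ell$. By (10),

$$\frac1n\int R(x)F(x)e^{it_0x}\,dx=\int q\kappa\psi_\eta^2\psi_\Delta\,dt-\int v\,d\xi-2\pi\nu q(0),$$

where $v(x)=\int e^{itx}q\kappa\psi_\eta\,dt$. The last term is smaller than every power of $1/n$. By (13) and the formula for the normal moment generating function,

$$\int q\psi_\eta^2\,dt\le T^Cn^{-1}e^{-40L+8L^2/\ell}\le T^Cn^{-1}e^{-24L}.$$

On the other hand, $\lambda(t_0^b-T^b)=\{20+o(1)\}L$, so integration over $[T,t_0]$ gives $v(0)\ge n^{-1/2}e^{-21L}$.

We have $|v|\le v(0)$ and $|\mathrm Ev(Y_1)|\le\int q\psi_\eta^2\le n^{-1/2}v(0)$. Also $|v'|\le3Tv(0)$, because $\int_{|t|>2T}|t|q$ is smaller than every power of $1/n$. Lemma 1, applied to the real part of $v$, gives $|\int v\,d\xi|\ge n^{-1}e^{-22L}$. This term dominates the other two, and so

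$$\Big|\int R(x)F(x)e^{it_0x}\,dx\Big|\ge e^{-C\ell}. \tag{16}$$

*Step 3: localization to an interval of length $\ell/2$.* We use the Poisson inequality for a strip (Ransford, 1995, Chapter 4). If $\Psi$ is entire and bounded on $0\le y\le L$, then for $0<y<L$,

$$\log|\Psi(z)|\le\int p_z(s)\log|\Psi(s)|\,ds+\frac yL\sup_s\log|\Psi(s+iL)|, \tag{17}$$

where

$$p_z(s)=\frac{\sin(\pi y/L)}{2L[\cosh\{\pi(x-s)/L\}-\cos(\pi y/L)]}\le\frac{y}{\pi\{(x-s)^2+y^2\}}.$$

Here $\int p_z=1-y/L$. Also $\int s^2p_z(s)\,ds\le x^2+yL$, since $x^2+y(L-y)$ is harmonic and equals $x^2$ on both edges. For a set $B$ with $\omega=\int_Bp_z>0$ and a function $\phi\ge0$, Jensen's inequality gives

$$\int_Bp_z\log\phi\le1+\omega\log\Big(y^{-1}\int_B\phi\Big). \tag{18}$$

Take $\Psi(z)=R(z)e^{iTz}$ and $J=[-\ell/4,\ell/4]$. Apply (18) to $J$ and to its complement, and use (14b) and (14c). For $1\le y<L$ we obtain

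$$\log|\Psi(z)|\le C\ell+\Big(\int_Jp_z\Big)\log\int_J|R|,\qquad\text{and in particular }\ |\Psi(z)|\le e^{C\ell}. \tag{19}$$

Move the contour in (16) to the line $y=L/2$. There the integrand has modulus at most $|\Psi(z)|e^{\ell-x^2/\ell}$. By (19), the range $|x|>C_1\ell$ is negligible if $C_1$ is a large enough constant. So $|\Psi(z)|\ge e^{-C\ell}$ at some point with $y=L/2$ and $|x|\le C_1\ell$. At such a point $\int_Jp_z\ge c$, and (19) gives

$$\int_J|R|\ge e^{-C\ell}. \tag{20}$$

*Step 4: localization to a bounded set.* Let $R^*=\max_{|z|\le2}|R(z)|$ and $k=\lceil C_2\ell\rceil$, where $C_2$ will be chosen shortly. Define

$$u(z)=R(z)F(z)(1+z^2)^{-k}.$$

In (21) and (22) the constants do not depend on $C_2$. From (20) and (v) we get the first of the following bounds, and from (14b) and (14d) the second:

$$\int|u|f\ge e^{-C\ell}(\ell/3)^{-2k},\qquad\int u_-f\le n^{-1/4}+e^{C\ell}\ell^{-2k}. \tag{21}$$

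Because $u$ vanishes at the atoms,

$$\int uf=-\int u\,d\Delta=-\frac1{2\pi}\int\psi_u\overline{\psi_\Delta}\,dt.$$

For $t>0$, write $\psi_u(t)$ as the integral of $e^{itz}u(z)$ around the circle $|z-i|=1/2$, plus its integral along the line $y=\ell$. On the circle $|1+z^2|\ge3/4$. On the line $|1+z^2|\ge(\ell/2)^2$, and (19) applies. Since $u$ is real on the real axis, we obtain for all $t$

$$|\psi_u(t)|\le C2^kR^*e^{-|t|/2}+e^{C\ell}(\ell/2)^{-2k}e^{(T-|t|)\ell}.$$

Combining this with (14a),

$$\int uf\le C2^kR^*+e^{C\ell}(\ell/2)^{-2k}. \tag{22}$$

Now fix $C_2$ large, and note that $k\log\ell=o(\log n)$. By (21), both $\int u_-f$ and the last term of (22) are then $o(\int|u|f)$. As $|u|=u+2u_-$, it follows that

$$\int|u|f\le e^{C\ell}R^*,\qquad\text{and hence }\ R^*\ge1/n. \tag{23}$$

*Step 5: counting zeros.* Apply (17) to $R/R^*$ at a point with $|z|\le8$ and $y>0$. By (14c) and (23), the upper edge contributes at most $CT$. On the real axis, (v) gives

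$$\log\frac{|R(s)|}{R^*}\le\log\frac{|u(s)|f(s)}{R^*}+k\log(1+s^2)+C(1+s^2).$$

By (18) and (23), the first term has integral at most $C\ell+\log^+(1/y)$ against $p_z$. The second has integral at most $Ck$, by the pointwise bound on $p_z$. The third has integral at most $CL$, by the second moment bound. Using symmetry about the real axis,

$$\log|R(z)/R^*|\le CT+\log^+(1/|y|)\qquad(|z|\le8,\ y\ne0).$$

Choose $z_0$ with $|z_0|\le2$ and $|R(z_0)|=R^*$. Jensen's formula on the circle $|z-z_0|=6$ shows that $R$ has at most $CT$ zeros in the disc $|z-z_0|\le3$. This disc contains $[-1,1]$, which completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

(a) The first assertion was proved in section B.3, since $hN=O(1)$ along a subsequence implies $hT=O(1)$ there.

Suppose that $hN\to0$. Fix $r>0$, and let $U$ be the set of points within $rh$ of an atom. Cover a compact interval $I\subset\{g>0\}$ by intervals of length $s'=\min(s,|I|)$, with $s$ and $m$ as in (12). Then

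$$\mathrm E|U\cap I|\le2|I|\{o(1)+2rh(2m+2)/s'\}\to0.$$

The open set $\{g>0\}$ carries all the mass of $f$, so $\int_Uf\xrightarrow{P}0$. However, $\int_U\hat f\ge\int_{-r}^rK$. Since $\|\hat f-f\|_1\ge2\int_U(\hat f-f)$ and $r$ is arbitrary, the $L_1$ error tends to 2.

(b) Let $f$ vanish outside $[-B,B]$, and choose $\delta>0$ with $|\psi_\eta|\ge1/2$ on $[-\delta,\delta]$. By (6),

$$\int_{-\delta}^\delta|\psi_\Delta|=O_P\{(nh)^{-1/2}\}. \tag{24}$$

Take $p<p'<1$ and $k=\lfloor(\log n)^{p'}\rfloor$, so that $1/h=o(k)$ and $k\log k=o(\log n)$. Average $\sum_{j=1}^{2k}|\psi_\Delta(j\theta)|$ over $\theta\in[\delta/(4k),\delta/(2k)]$. By (24), with high probability some $\theta$ in this range has $|\psi_\Delta(j\theta)|\le n^{-1/3}$ for all $|j|\le2k$.

Put $\tau(x)=\sin(\theta x)/\theta$. Expanding powers of the sine gives

$$\Big|\int\tau^j\,d\Delta\Big|\le\theta^{-2k}n^{-1/3}\le n^{-1/4}\qquad(0\le j\le2k).$$

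For fixed $M$ and $|t|\le M/h$, Taylor's formula therefore yields, for large $n$,

$$\Big|\int e^{it\tau}\,d\Delta\Big|\le e^{|t|}n^{-1/4}+(2B^{2k}+1)\frac{|t|^{2k}}{(2k)!}\le e^{-k}.$$

Let $\mu'$ be the image of $\hat\mu$ under $\tau$. Since $|\tau(x)-x|\le C|x|^3/k^2$, we have $|\psi_{\mu'}(t)-\psi_f(t)|\le e^{-k}+C|t|/k^2$ on this range. Thus $\|K_h^M*(\mu'-f)\|_2\xrightarrow{P}0$. As in section B.1, it follows that $\|K_h*\mu'-f\|_1\xrightarrow{P}0$.

It remains to compare $\mu'$ with $\hat\mu$. By (24) and the inequality $\hat\mu\{|x|>2/r\}\le r^{-1}\int_{-r}^r(1-\psi_{\hat\mu})$, the measures $\hat\mu$ are tight in probability. Also $\{\tau(x)-x\}/h\to0$ uniformly on compact sets. Continuity of translation in $L_1$ now gives $\|K_h*(\mu'-\hat\mu)\|_1\xrightarrow{P}0$. ∎

## D Proof of Theorem 3

Put $d_i=\hat w_i^\gamma-w_{0i}/\bar w_0$, $d^2=n^{-1}\sum d_i^2$ and $\rho=n^{-1}\sum d_i\delta_{Y_i}$. The first order condition in the direction of $\mu_0$ is

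$$\|\eta*\rho\|^2+\gamma d^2\le\langle\xi-\eta*\Delta_0,\eta*\rho\rangle-\frac{\gamma}{n\bar w_0}\sum_iw_{0i}d_i.$$

Since $\eta\in L_2$, (5) gives $\|\eta*\Delta_0\|=O_P(n^{-1/2})$, while $\|\eta*\rho\|\le2\|\eta\|_2$. Next,

$$\langle\xi,\eta*\rho\rangle=\frac1n\sum_id_i\int(K_h*K_h*\eta)(y-Y_i)\,d\xi(y).$$

The integrand is bounded by $\|\eta\|_\infty$. Conditioning on $Y_i$ shows that each integral has second moment at most $C/n$, so the sum is $O_P(n^{-1/2})\,d$. As $n^{1/2}\gamma\to\infty$,

$$\gamma^{-1}\|\eta*\rho\|^2+d^2\le o_P(1)(1+d)-\frac1{n\bar w_0}\sum_iw_{0i}d_i. \tag{25}$$

The last term is $O_P(1)\,d$ by (iii). Hence $d=O_P(1)$, and $\|\eta*\rho\|\xrightarrow{P}0$ because $\gamma\to0$.

Let $\mathcal V$ be the space of real functions whose transforms are smooth and compactly supported in $\{\psi_\eta\ne0\}$. For $v\in\mathcal V$ we have $|\int v\,d\rho|\le C_v\|\eta*\rho\|\xrightarrow{P}0$. The space $\mathcal V$ is dense in $L_2(g)$. Indeed, if $r\in L_2(g)$ is orthogonal to it, then the continuous transform of the integrable function $rg$ vanishes on the dense set $\{\psi_\eta\ne0\}$, so $rg=0$.

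By the Cauchy–Schwarz inequality and the law of large numbers,

$$\Big|\frac1n\sum_iw_{0i}d_i\Big|\le\Big|\int v\,d\rho\Big|+d\,\big\{\|f/g-v\|_{L_2(g)}+o_P(1)\big\}$$

for every $v\in\mathcal V$. The left side is therefore $o_P(1)$, and (25) gives $d\xrightarrow{P}0$. Since $\bar w_0\xrightarrow{P}1$, this proves the first assertion.

Finally, $\|\hat f_{\hat{\boldsymbol w}^\gamma}-K_h*\mu_0\|_1\le d$. By (5) and the conditions $h\to0$ and $nh\to\infty$, the density $K_h*\mu_0$ converges to $f$ in probability in $L_2$, and hence in $L_1$. ∎
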